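# Sharp Rates for the Optimal Shrinkage Factor in Prediction of Ordered Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ordered random effects can be predicted by shrinking the ordered observations linearly. Guha, Roy, Malinovsky and Datta showed, under fourth moment and smoothness conditions, that the optimal factor for $m$ areas converges to a limit involving a Wasserstein distance. For identically distributed errors, we replace this limit theorem by an exact formula that needs only finite variances, and we determine its rate of convergence. If the errors satisfy a Cheeger condition, as normal and log-concave errors do, the worst gap over random effects with a bounded $p$th moment, $p\ge2$, has exact order $m^{-p/(p+1)}$. The random effects need no smoothness. For normal errors we find the limit of $m$ times the gap for every random effect distribution with finite variance, and give an integral test for its finiteness. When only moments of the errors are bounded we also find the exact worst-case order, which is $\sqrt{\log m/m}$ under fourth moments. An upper bound is given for unequal error variances.

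*Key words and phrases:* Cheeger constant, Order statistics, Rate of convergence, Shrinkage, Wasserstein distance.

## 1 Introduction

We study the model

$$y_i=\theta_i+e_i,\qquad i=1,\dots,m. \tag{1}$$

The area means $\theta_i$ are iid with distribution $G$, mean $\mu$ and variance $\sigma_\theta^2$. The errors are independent of them and, except in Section 2.4, are iid with distribution $H$, mean zero and variance $\sigma^2$. Both variances are positive and finite throughout. Let $F$ be the distribution of $y_i$, and put $\sigma_y^2=\sigma_\theta^2+\sigma^2$ and $\gamma=\sigma_\theta^2/\sigma_y^2$. This is the small area model of Fay and Herriot (1979) without covariates. The target is the ordered vector $\theta_{(1)}\le\dots\le\theta_{(m)}$.

Malinovsky and Rinott (2010) studied linear shrinkage of the ordered data, which for known $\mu$ gives the predictors

$$\theta_{(i)}(\lambda)=\lambda y_{(i)}+(1-\lambda)\mu. \tag{2}$$

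They conjectured that the optimal factor $\lambda_m^*$ tends to $\sqrt\gamma$, a weight that also occurs in Louis (1984). Guha, Roy, Malinovsky and Datta (2016, Theorem 1) found the correct limit,

$$\lambda^*=\sqrt\gamma\,\{1-W^2(F^*,G^*)/2\}. \tag{3}$$

Here $W$ is the $L_2$ Wasserstein distance, and $F^*,G^*$ are the standardized versions of $F,G$. Their theorem assumes finite fourth moments and continuous positive densities, and gives no rate. Their later approximations of order $m^{-1/2}$ that involve population quantiles need further conditions, one of which is $\int F(1-F)/F'<\infty$. That condition always fails for normal errors (Remark 3).

The gap $\lambda^*-\lambda_m^*$ is proportional to the bias of an empirical transport cost, about which a good deal is known. Papp and Sherlock (2022) show that such a bias is nonnegative and decreases with the sample size, and they give one-dimensional $1/m$ asymptotics under regularity conditions. For independent samples, del Barrio, Gordaliza and Loubes (2019) obtain a bias $o(m^{-1/2})$ under smoothness conditions on both densities. Staudt and Hundrieser (2023) obtain $O(m^{-1/2}+m^{-(q-2)/q})$ for independent samples with more than $q$ moments, $2<q\le4$. The one-sample problem is treated by Bobkov and Ledoux (2019), and normal samples, including correlated ones, by Berthet and Fort (2020). These results give no rate for a general $G$ with finite variance, and they do not exploit the additive structure of (1).

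We show that this structure matters, because regularity of the errors can replace all regularity of $G$. With normal errors,

$$0\le\lambda^*-\lambda_m^*\le(3\pi)^{1/3}\Big(\frac{1-\gamma}{m}\Big)^{2/3} \tag{4}$$

for every $m$ and every $G$ with finite variance, and the exponent $2/3$ cannot be improved. Theorem 1 gives an exact formula for the gap. Theorem 2 gives the sharp rates under a Cheeger condition on $H$, and shows that this condition is necessary for a $1/m$ bound proportional to the length of the support of $G$. Theorem 3 gives the second-order constant for normal errors. Theorem 4 gives the sharp rates under moment bounds alone, and Theorem 5 treats unequal variances.

Two classical tools are used: Hoeffding's covariance identity (see Lehmann, 1966) and Fourier inversion for a random walk (see Feller, 1968). The step that produces the fast rates is Lemma 2.

## 2 Prediction of ordered random effects

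We write $\bar F=1-F$ for any distribution function, $u\wedge v=\min(u,v)$, and $\|\cdot\|_p$ for the $L_p$ norm. The notation $u_m\asymp v_m$ means that $u_m/v_m$ lies between two positive constants for all large $m$. The triple $(\theta,e,y)$ denotes a generic area.

### 2.1 Prediction in the equal variance model

The prediction mean squared error (PMSE) of (2) is $R_m(\lambda)=m^{-1}E\sum_i\{\theta_{(i)}-\theta_{(i)}(\lambda)\}^2$. It is minimized at

$$\lambda_m^*=\frac1{m\sigma_y^2}E\sum_{i=1}^m(y_{(i)}-\mu)(\theta_{(i)}-\mu).$$

Let $W^2=W^2(F^*,G^*)=\int_0^1(F^{*-1}-G^{*-1})^2$, and put

$$\varepsilon_m=\lambda^*-\lambda_m^*,\qquad R^*=\sigma_\theta^2(W^2-W^4/4).$$

The relative efficiencies are $RE_m^{(1)}=R_m(\sqrt\gamma)/R_m(\lambda^*)$ and $RE_m^{(2)}=R_m(\gamma)/R_m(\lambda^*)$. For thresholds $x,t$ and $0<\psi<\pi$, define

$$a=a(x,t)=P(\theta\le x,\ y>t),\qquad b=b(x,t)=P(\theta>x,\ y\le t),$$

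$$\rho=1-a-b+2\sqrt{ab}\cos\psi .$$

**Theorem 1.** *For all $G$ and $H$ with finite positive variances, $0<\rho<1$ wherever $ab>0$, and for every $m\ge1$,*

$$\varepsilon_m=\frac2{\pi\sigma_y^2}\iint_{ab>0}\int_0^\pi\frac{ab\,\rho^{m-1}\sin^2\psi}{1-\rho}\,d\psi\,dx\,dt. \tag{5}$$

*Hence $\varepsilon_m=(\lambda^*-\gamma)EZ^{m-1}$ for a random variable $Z\in(0,1)$ whose law does not depend on $m$. In particular, $\varepsilon_m$ is completely monotone and tends to zero. Moreover,*

$$R_m(\lambda)=R^*+\sigma_y^2(\lambda-\lambda^*)^2+2\lambda\sigma_y^2\varepsilon_m. \tag{6}$$

*If $W>0$, then*

$$RE_m^{(1)}=\frac1{1-W^2/4}+O(\varepsilon_m),\qquad RE_m^{(2)}=1+\frac{(1-W^2/2-\sqrt\gamma)^2}{1-(1-W^2/2)^2}+O(\varepsilon_m).$$

*If $W=0$, then $RE_m^{(1)}=1$ and $RE_m^{(2)}\to\infty$.*

Thus all four limits of Guha et al. (2016, Theorem 1) hold without their two assumptions. By (6), $R_m(\lambda^*)-R^*=2\lambda^*\sigma_y^2\varepsilon_m$, so the rates below apply to the PMSE as well.

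**Remark 1.** Malinovsky and Rinott (2010) replace $\mu$ in (2) by $\bar y$. For $m\ge2$, least squares then gives the optimal factor $(m\lambda_m^*-\gamma)/(m-1)$. This differs from $\lambda_m^*$ by at most $1/(m-1)$, so every rate below that is slower than $1/m$ carries over.

### 2.2 Sharp rates under a Cheeger condition

Let $H'$ be the almost everywhere derivative of $H$. Define $\kappa$ as the least constant for which

$$H(z)\bar H(z)\le\kappa H'(z)\quad\text{for almost every }z,$$

with $\kappa=\infty$ if there is none. We consider the following condition.

- (C): $\kappa<\infty$.

This is the one-dimensional Cheeger condition; see Bobkov and Houdré (1997). It holds for log-concave distributions, and for finite normal mixtures, which are the errors used by Guha et al. (2016, Section 3). Under (C), $\log(H/\bar H)$ increases at rate at least $1/\kappa$, so $e$ has exponentially decaying tails.

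**Theorem 2.** *(i) For every $H$ with finite positive variance,*

$$\kappa\le\sup\frac{m\sigma_y^2\varepsilon_m}{L}\le2\kappa,$$

*where the supremum is over $m\ge1$, $L>0$ and all $G$ supported by an interval of length $L$.*

*(ii) Assume (C), $2\le p<\infty$ and $E|\theta|^p<\infty$. Put $Q_p=E\{e^2\int_0^1(1-s)|\theta-\mu+se|^pds\}$. Then for every $m$,*

$$\sigma_y^2\varepsilon_m\le\{(p+1)Q_p\}^{1/(p+1)}\Big(\frac{4\kappa}m\Big)^{p/(p+1)}.$$

*In particular, (4) holds for normal errors.*

*(iii) Fix $H$ satisfying (C), and fix $\sigma_\theta>0$, $2\le p<\infty$ and $M>1$. Over all $G$ with variance $\sigma_\theta^2$ and $\|\theta-\mu\|_p\le M\sigma_\theta$,*

$$\sup_G\varepsilon_m\asymp m^{-p/(p+1)}.$$

**Remark 2.** The cost of using $\lambda^*$ in place of $\lambda_m^*$ is $R_m(\lambda^*)-R_m(\lambda_m^*)=\sigma_y^2\varepsilon_m^2$ per area. For normal errors, (4) bounds this cost, *summed over all $m$ areas*, by $4.5\,\sigma^2m^{-1/3}$. The bound does not depend on $G$, not even on its variance.

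For normal errors the next term of the expansion can be identified for every $G$. Let $f=F'$ and $T(x)=F^{-1}(G(x))$, and put

$$J=\int_{0<G(x)<1}\frac{a(x,T(x))}{f(T(x))}\,dx\in(0,\infty].$$

**Theorem 3.** *Let the errors be normal and let $G$ have finite positive variance. Then*

$$m(\lambda^*-\lambda_m^*)\to J/\sigma_y^2 .$$

*The limit is finite if and only if*

$$\int^\infty\frac{dx}{\sqrt{-\log P(|\theta-\mu|>x)}}<\infty, \tag{7}$$

*where the integrand is zero when the probability is zero.*

Tails of order $\exp(-x^\alpha)$ therefore give the rate $1/m$ exactly when $\alpha>2$. For normal, double exponential or gamma effects, $m\varepsilon_m\to\infty$, although $\varepsilon_m=O(m^{-1+\eta})$ for every $\eta>0$ by Theorem 2. If $\theta=\pm u$ with equal probabilities and $\sigma=1$, then $J=u\bar\Phi(u)/\phi(u)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density.

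**Remark 3.** With normal errors, $\int F\bar F/f=\infty$ for every $G$; see the end of the proof of Theorem 3. Finiteness of this integral is part of assumption (A6) of Guha et al. (2016). It is also the criterion of Bobkov and Ledoux (2019) for the empirical distribution of the $y_i$ to approach $F$ at rate $1/m$ in mean squared Wasserstein distance. So the gap can be of order $1/m$ even though that convergence never is.

### 2.3 Sharp rates under moment conditions

Without (C), the rate depends mainly on the moments of the errors. For $0\le\beta<1$ define

$$r_m(\beta)=\begin{cases}m^{-\beta},&\beta<1/2,\\ \sqrt{\log m/m},&\beta=1/2,\\ m^{-1/2},&\beta>1/2.\end{cases}$$

**Theorem 4.** *Fix $\sigma_\theta,\sigma>0$, $2\le p,q<\infty$ and $M>1$. Over all $(G,H)$ with these standard deviations, $\|\theta-\mu\|_p\le M\sigma_\theta$ and $\|e\|_q\le M\sigma$,*

$$\sup_{G,H}\varepsilon_m\asymp r_m(\beta),\qquad\beta=1-\frac1q-\frac1{\max(p,q)} .$$

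Under bounded fourth moments the exact order is $\sqrt{\log m/m}$, so a uniform $m^{-1/2}$ bound is false. The fourth moment of $G$ plays no role, since $p=2$ gives the same order. If $q>4$, the order is $m^{-1/2}$ for every $p\ge2$. If $p=q=2$, the convergence in Theorem 1 is not uniform.

**Remark 4.** Requiring $F$ and $G$ to have smooth positive densities does not improve the orders in Theorems 2(iii) and 4. Start from an example for some $M'\in(1,M)$, and replace $\theta-\mu$ by $\sqrt{1-\eta^2}(\theta-\mu)+\eta\sigma_\theta N$, with $N$ an independent standard normal variable. Monotone rearrangement is an $L_2$ contraction, so for fixed $m$ the gap is continuous at $\eta=0$.

### 2.4 Optimal prediction with unequal design variances

Now let the $e_i$ be independent, with mean zero and otherwise arbitrary distributions of finite variances $\sigma_i^2$. Put $w_i=(\theta_i-\mu)/\sigma_\theta$ and $z_i=(y_i-\mu)/(\sigma_\theta^2+\sigma_i^2)^{1/2}$. For the predictors $\lambda z_{(i)}+\mu$ of Guha et al. (2016), the optimal factor is $\lambda_m^*=\sigma_\theta m^{-1}E\sum_iw_{(i)}z_{(i)}$.

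Let $\tilde F_m$ be the average of the distributions of $z_1,\dots,z_m$. For a random variable $U$, let $U^\downarrow(s)$ be the $(1-s)$-quantile of $|U|$.

**Theorem 5.** *For every $G$ with finite positive variance and every $m$,*

$$0\le\sigma_\theta\Big\{1-\frac{W^2(\tilde F_m,G^*)}2\Big\}-\lambda_m^*\le4\sigma_\theta\Big\{\int_0^1w_1^\downarrow(s)^2\Big(1\wedge\frac1{ms}\Big)ds\Big\}^{1/2}.$$

*The bound tends to zero and does not depend on the errors.*

If $\tilde F_m$ converges weakly to a distribution $F^*$ with variance one, then $W(\tilde F_m,F^*)\to0$. This gives the limit of $\lambda_m^*$ in Guha et al. (2016, Theorem 3) without smoothness or fourth moments.

## 3 Conclusion

The limit theorem for the optimal shrinkage factor needs only finite variances, and its speed is governed largely by the errors. Under (C) the gap is $O(m^{-2/3})$ for every $G$ with finite variance. Under moment bounds alone its worst-case order is never better than $m^{-1/2}$.

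These results concern the oracle factors, and do not address the estimation of $W$ from data. We do not claim that the numerical constants in Theorem 2 are optimal, or that the bound in Theorem 5 is sharp.

## Appendix

We take $\mu=0$ and write $\Delta_m=\sigma_y^2\varepsilon_m$. The letters $c,C$ denote positive constants that do not depend on $m$.

For $a,b\ge0$ with $a+b\le1$, let $X_1,X_2,\dots$ be iid, equal to $-1,1,0$ with probabilities $a,b,1-a-b$. Let $S_m=X_1+\dots+X_m$, and let $A_m,B_m$ be the proportions of the first $m$ steps equal to $-1$ and $1$. Define

$$\delta_m(a,b)=a\wedge b-E(A_m\wedge B_m)=\tfrac12\{E|S_m|/m-|b-a|\}.$$

Thus $\delta_1=a\wedge b$. Also put $\omega(s)=s\wedge\sqrt{s/m}$. This function is increasing, concave and subadditive, and $\omega'(s)\le1\wedge(ms)^{-1/2}$.

**Lemma 1.** *(a) $0\le\delta_m\le\omega(a\wedge b)$. This remains true for independent, non-identically distributed steps if $a=EA_m$ and $b=EB_m$.*

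*(b) $|\delta_m(a,b)-\delta_m(a',b')|\le|a-a'|+|b-b'|$, and $\delta_m(v,v)\ge\sqrt{v/(8m)}$ for $1/(2m)\le v\le1/2$.*

*(c) If $ab>0$ and $\sqrt a+\sqrt b\le1$, then $0<\rho<1$ for $0<\psi<\pi$, and*

$$\delta_m=\frac{2ab}\pi\int_0^\pi\frac{\rho^{m-1}\sin^2\psi}{1-\rho}\,d\psi .$$

*Consequently, whenever $\sqrt a+\sqrt b\le1$ and $1\le k\le m$,*

$$(1-2a-2b)_+^{m-1}(a\wedge b)\le\delta_m\le\{1-(\sqrt a-\sqrt b)^2\}^{m-k}\delta_k. \tag{8}$$

*(d) If $a_m,b_m\to v>0$ and $\sqrt m(b_m-a_m)\to d$, then*

$$\sqrt m\,\delta_m(a_m,b_m)\to h_v(d)=\tfrac12\{E|d+\sqrt{2v}N|-|d|\},$$

*where $N$ is standard normal. Moreover $h_v(0)>0$ and $\int_{\mathbb R}h_v=v$.*

*Proof.* (a) Jensen's inequality gives $\delta_m\ge0$, and clearly $\delta_m\le a\wedge b$. Suppose $0<a\le b$. Change each step $1$ to $0$ independently with probability $1-a/b$. The new proportion $B'_m\le B_m$ has mean $a$, and $E(A_m-B_m')^2\le2a/m$. Hence

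$$E(A_m\wedge B_m)\ge a-\tfrac12E|A_m-B_m'|\ge a-\sqrt{a/m}.$$

The case $b\le a$ is symmetric.

(b) We have $\partial_bE|S_m|/m=E(|S_{m-1}+1|-|S_{m-1}|)\in[-1,1]$, and likewise for $a$. This proves the first claim. If $a=b=v$ and $2mv\ge1$, then $ES_m^2=2mv$ and $ES_m^4\le4(2mv)^2$. Hölder's inequality gives $E|S_m|\ge(ES_m^2)^{3/2}(ES_m^4)^{-1/2}\ge\sqrt{2mv}/2$.

(c) The range of $\rho$ follows from $1-(\sqrt a+\sqrt b)^2<\rho<1-(\sqrt a-\sqrt b)^2$. Since $|s|=s+2s_-$, exchangeability gives

$$\delta_m-\delta_{m+1}=\frac{E(S_m)_-}m-\frac{E(S_{m+1})_-}{m+1}=-\frac1mE\big[S_m(1_{\{S_m\le-1\}}-1_{\{S_{m+1}\le-1\}})\big].$$

The indicators differ only if $S_m=0$ or $(S_m,X_{m+1})=(-1,1)$. So the difference equals $bP(S_m=-1)/m$.

Evaluating the generating function of $S_m$ at $\sqrt{a/b}\,e^{i\psi}$ gives $\rho^m=\sum_kP(S_m=k)(a/b)^{k/2}e^{ik\psi}$. Fourier inversion and integration by parts yield

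$$\delta_m-\delta_{m+1}=\frac{\sqrt{ab}}{\pi m}\int_0^\pi\rho^m\cos\psi\,d\psi=\frac{2ab}\pi\int_0^\pi\rho^{m-1}\sin^2\psi\,d\psi .$$

Sum this identity, using $\delta_m\to0$ from (a). The bounds (8) follow from the range of $\rho$, and are trivial if $ab=0$.

(d) The variables $S_m/\sqrt m$ converge in law to $N(d,2v)$ and have bounded second moments, which gives the limit. By symmetry of $N$, $h_v(d)=\frac12E(\sqrt{2v}|N|-|d|)_+$, and this integrates to $v$. □

### Proof of Theorem 1

Hoeffding's identity states that

$$\operatorname{cov}(U,V)=\iint\{P(U\le x,V\le t)-P(U\le x)P(V\le t)\}\,dx\,dt$$

for square integrable $U,V$. Apply it to the quantile coupling of $G$ and $F$, apply it to $(\theta,y)$, and subtract. Since $G(x)\wedge F(t)-P(\theta\le x,y\le t)=a\wedge b$, we obtain

$$\sigma_y^2(\lambda^*-\gamma)=\int_0^1G^{-1}F^{-1}-E\theta y=\iint a\wedge b\,dx\,dt .$$

The same argument applies to the empirical distribution of the pairs $(\theta_i,y_i)$. With $X_i=1_{\{y_i\le t\}}-1_{\{\theta_i\le x\}}$, it gives

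$$\frac1m\sum_i\theta_{(i)}y_{(i)}-\frac1m\sum_i\theta_iy_i=\iint A_m\wedge B_m\,dx\,dt .$$

Taking expectations and subtracting,

$$\Delta_m=\int D_m(x)\,dx,\qquad D_m(x)=\int\delta_m(a(x,t),b(x,t))\,dt. \tag{9}$$

Both $1_{\{\theta\le x\}}$ and $H(t-\theta)$ are nonincreasing in $\theta$, so $P(\theta\le x,y\le t)\ge G(x)F(t)$. Hence $a\le G(x)\bar F(t)$ and $b\le\bar G(x)F(t)$. The Cauchy–Schwarz inequality now gives $\sqrt a+\sqrt b\le1$, and Lemma 1(c) proves (5).

For $m=1$ the integrand in (5) defines a measure of total mass $\lambda^*-\gamma$. Let $Z$ have the law of $\rho$ under the normalized measure; any $Z$ will do if the mass is zero. Then $\varepsilon_m=(\lambda^*-\gamma)EZ^{m-1}$.

Equation (6) follows from $R_m(\lambda)=\sigma_\theta^2-2\lambda\lambda_m^*\sigma_y^2+\lambda^2\sigma_y^2$ and $R^*=\sigma_\theta^2-\lambda^{*2}\sigma_y^2$. If $W>0$, then $R^*>0$, and the efficiencies follow by division. If $W=0$, then $\lambda^*=\sqrt\gamma>\gamma$. In that case $0<R_m(\lambda^*)\to0$, while $R_m(\gamma)$ has a positive limit. □

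### Proof of Theorem 2

The following inequality holds for all $G$ and $H$.

**Lemma 2.** *For every $x$ and $m$,*

$$\int_{a\wedge b>0}\frac{\delta_m(a,b)}{a\wedge b}\,F'(t)\,dt\le\frac2m .$$

*Proof.* Let $P_k=P(S_{m-1}=k)$. If $0<a\le b$, then

$$\delta_m=-E[X_m;S_m\le-1]=aP(S_{m-1}\le0)-bP(S_{m-1}\le-2)\le a(P_0+P_{-1}).$$

Reflecting paths gives $aP_1=bP_{-1}$, so $P_{-1}\le P_1$. By symmetry, in all cases

$$\delta_m\le(a\wedge b)(P_0+P_1\wedge P_{-1}).$$

The polynomial $\Psi(a,b)=E\operatorname{sgn}S_m$ satisfies $\partial_b\Psi=m(P_0+P_{-1})$ and $\partial_a\Psi=-m(P_0+P_1)$. As $t$ increases, $a$ decreases and $b$ increases, and $b-a=F(t)-G(x)$. Therefore $t\mapsto\Psi(a,b)$ is nondecreasing, and almost everywhere

$$\frac{d\Psi}{dt}\ge m(P_0+P_1\wedge P_{-1})F'(t).$$

Since $|\Psi|\le1$, this derivative integrates to at most 2. □

*Upper bound in (i).* Under (C), the measure $dH$ dominates $\kappa^{-1}H\bar H\,dz$. Convolve with $G$ and split the integral at $x$. For almost every $t$,

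$$\kappa F'(t)\ge\int H(t-u)\bar H(t-u)\,dG(u)\ge H(t-x)\,a+\bar H(t-x)\,b\ge a\wedge b .$$

By Lemma 2,

$$D_m(x)\le2\kappa/m\quad\text{for all }x. \tag{10}$$

Also $D_m(x)=0$ unless $0<G(x)<1$. Now apply (9).

*Lower bound in (i).* Let $H$ be differentiable at $z$, with $u=H(z)\in(0,1)$. Let $\theta$ equal $0$ or $L$ with probabilities $u$ and $1-u$. Centering is unnecessary, since (9) is invariant under translations. Then

$$\Delta_m/L=\int\delta_m\big(u\bar H(t),(1-u)H(t-L)\big)\,dt .$$

By Fatou's lemma, the lower limit as $L\downarrow0$ is at least $\int\delta_m(u\bar H(t),(1-u)H(t))\,dt$. The two arguments here differ by $H(t)-u$. Substitute $t=z+s/\sqrt m$, and use Lemma 1(d) and Fatou's lemma again. The supremum in (i) is then at least

$$\int h_{u(1-u)}(sH'(z))\,ds=\frac{H(z)\bar H(z)}{H'(z)},$$

which is infinite if $H'(z)=0$. This holds at almost every $z$ with $0<H(z)<1$, so the supremum is at least $\kappa$.

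*Part (ii).* Use $\delta_m\le a$ for $t\ge x$ and $\delta_m\le b$ for $t<x$. For given $(\theta,e)$, the pairs $(x,t)$ that contribute form the triangle $\theta\le x\le t<\theta+e$ if $e>0$, and the triangle $\theta+e\le t<x<\theta$ if $e<0$. Integrating $|x|^p$ over it gives $\int|x|^pD_m(x)\,dx\le Q_p$.

Among functions with values in $[0,2\kappa/m]$ and integral $\Delta_m$, this moment is smallest for $2\kappa/m$ times the indicator of a centered interval. By (10),

$$Q_p\ge\frac{\Delta_m^{p+1}}{p+1}\Big(\frac m{4\kappa}\Big)^p,$$

which is the stated bound.

For normal errors, $Q_2=\sigma^2\sigma_\theta^2/2+\sigma^4/4\le\sigma^2\sigma_y^2/2$. The square $[-|z|,|z|]^2$ contains the centered disc of radius $|z|$, so $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Equivalently, $\Phi(z)\bar\Phi(z)\le e^{-z^2/2}/4$, with equality at zero. Thus $\kappa=\sigma\sqrt{\pi/8}$ and $\Delta_m^3\le3\pi\sigma^4\sigma_y^2/m^2$, which is (4).

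*Part (iii).* The upper bound follows from (ii). For the lower bound, put $L=c_1m^{1/(p+1)}$. Let $U$ have density $1/m$ on $[-L,L]$ and its remaining mass at zero. Since $E|U|^p\le c_1^{p+1}$, we can fix $c_1$ so that $\|U\|_p\le\{1\wedge(M-1)\}\sigma_\theta$.

Put $\theta=U+\alpha\xi$, where $\xi$ is an independent symmetric sign and $\alpha\in[0,\sigma_\theta]$ makes the variance $\sigma_\theta^2$. This $G$ belongs to the class. Apart from atoms at $\pm\alpha$, it has a density that is at most $1/m$ and equals $1/m$ on $[-L+\alpha,L-\alpha]$.

Choose $\eta>0$ with $P(e>2\eta)\ge\eta$ and $P(e<-2\eta)\ge\eta$. Let $L/3\le x\le2L/3$ and $|t-x|\le\eta$. For large $m$, the values of $\theta$ within $\eta$ of $x$ give $a\wedge b\ge\eta^2/m$. Because $e$ has exponential tails,

$$a+b\le P(|e|\ge|\theta-x|-\eta)\le\frac{2(E|e|+\eta)}m+P(|e|\ge L/3-\sigma_\theta-\eta)\le\frac Cm .$$

By (8), $\delta_m\ge c/m$ on this region, whose area is $2\eta L/3$. Hence $\Delta_m\ge c\,m^{-p/(p+1)}$. □

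### Proof of Theorem 3

By scaling, take $\sigma=1$. Let $j(x)$ be the integrand of $J$, set to zero where $G(x)\in\{0,1\}$.

*Step 1: $mD_m(x)\to j(x)$.* Fix $x$ with $0<G(x)<1$ and write $T=T(x)$. The difference $d(t)=b-a=F(t)-G(x)$ vanishes at $T$. Since $f$ is continuous and positive, $|d(t)|\ge c(|t-T|\wedge1)$. Also $|\sqrt a-\sqrt b|\ge|d|$, because $\sqrt a+\sqrt b\le1$.

By (8) with $k=1$, the region $|t-T|>1$ contributes at most $m(1-c^2)^{m-1}\int F\wedge\bar F$ to $mD_m(x)$. This tends to zero.

On the remaining region put $t=T+s/\sqrt m$. For $m\ge2$, (8) with $k=\lceil m/2\rceil$ and Lemma 1(a) give $\sqrt m\,\delta_m\le e^{-c^2s^2/3}$. Lemma 1(d) and dominated convergence now give

$$mD_m(x)\to\int h_{a(x,T)}(sf(T))\,ds=j(x).$$

If $J=\infty$, Fatou's lemma shows that $m\Delta_m\to\infty$. It remains to prove that (7) supplies an integrable majorant for $mD_m$, and that $J<\infty$ implies (7).

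Condition (7) is equivalent to the pair of analogous conditions for the two tails. By symmetry we treat the right tail. We may assume $\bar G(x)>0$ for all $x$, since otherwise $D_m$ and $j$ vanish for large $x$. Put $\ell(x)=\sqrt{-\log\bar G(x)}$. As $P(\theta\ge0)>0$, there is $c_0>0$ such that, for all large $x$ and all $t$,

$$a(x,t)\ge c_0\bar\Phi(t). \tag{11}$$

*Step 2: a majorant.* Suppose $\int^\infty dx/\ell<\infty$. Since $\ell$ is nondecreasing, $x/\ell(x)\to0$, so $x\le\ell/4$ for large $x$.

For $t\ge\ell/2$, the inequality $\phi(z)\ge z\bar\Phi(z)$ gives

$$f(t)\ge\int_{u\le x}\phi(t-u)\,dG(u)\ge(t-x)a\ge\ell a/4.$$

By Lemma 2, these $t$ contribute at most $8/\ell$ to $mD_m(x)$.

For $t<\ell/2$ and large $x$, (11) gives $a\ge e^{-\ell^2/4}$, while $b\le e^{-\ell^2}\Phi(t)\le a/4$. Use (8) and the inequality $mu(1-u)^{m-1}\le1$ for $0\le u\le1$ to get

$$m\delta_m\le mb(1-a/4)^{m-1}\le4b/a\le4e^{-3\ell^2/4}\Phi(t).$$

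These $t$ contribute at most $4(1+\ell/2)e^{-3\ell^2/4}\le1/\ell$.

Thus $mD_m(x)\le9/\ell(x)$ for all large $x$, uniformly in $m$. On bounded sets (10) applies. Under (7), dominated convergence therefore gives $m\Delta_m\to J<\infty$.

*Step 3: necessity of (7).* The Mills ratio bound $\phi(z)\le(1+|z|)\bar\Phi(|z|)$ implies, for all $z$ and $\tau\ge0$,

$$\phi(z)\le(1+\tau)\{\Phi(z)\wedge\bar\Phi(z)\}+\phi(\tau). \tag{12}$$

Put $z=t-u$ and integrate against $dG(u)$. This gives $f(t)\le(1+\tau)(a+b)+\phi(\tau)$.

Take $t=T=T(x)$ and $\tau=2T$. Then $a=b$, and (11) gives $a\ge\phi(2T)$ for large $x$. Hence $j(x)\ge1/(4T(x)+3)$.

If $J<\infty$, it follows that $\int^\infty dx/T(x)<\infty$. By monotonicity, $T(x)\ge4x$ for large $x$. So for large $t$,

$$\bar F(t)\le\bar\Phi(t/2)+\bar G(t/2)=\bar\Phi(t/2)+\bar F(T(t/2))\le\bar\Phi(t/2)+\bar F(2t).$$

Iterating, $\bar F(t)\le\sum_{k\ge0}\bar\Phi(2^{k-1}t)\le e^{-t^2/8}$ for large $t$. Since $\bar G(x)=\bar F(T(x))$, we obtain $\ell(x)\ge T(x)/\sqrt8$. Hence $\int^\infty dx/\ell<\infty$. □

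For Remark 3, integrating (12) with $\tau=2t$ also gives $f(t)\le(1+2t)\bar F(t)+\phi(2t)$. As $\bar F(t)\ge P(\theta\ge0)\bar\Phi(t)$, we get $\bar F(t)/f(t)\ge1/(2t+2)$ for large $t$, which is not integrable.

### Proof of Theorem 4

For random variables $U,V$, write $\omega(u)=\int_0^u\omega'$ and apply Fubini's theorem to obtain

$$I(U,V):=\iint\omega\{P(|U|\ge|x|)\wedge P(|V|\ge|z|)\}\,dx\,dz=4\int_0^1U^\downarrow V^\downarrow\omega'\,ds. \tag{13}$$

The function $1\wedge(ms)^{-1/2}$ has norm $O(r_m(\beta))$ in $L_{1/\beta}(0,1)$. By Hölder's inequality, for $m\ge2$,

$$I(U,V)\le C\|U\|_p\|V\|_q\,r_m(1-1/p-1/q). \tag{14}$$

*Upper bound.* Put $z=t-x$. Choosing between $a$ and $b$ according to the sign of $x$, and then according to the sign of $z$, gives

$$a\wedge b\le P(|\theta|\ge|x|),\qquad a\wedge b\le P(|e|\ge|z|+|\theta-x|).$$

By (9) and Lemma 1(a), $\Delta_m\le I(\theta,e)$. With (14), this settles the case $p\ge q$.

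Let $p<q$, so that $\beta=1-2/q$. Then

$$a\wedge b\le P(|e|\ge|z|+|x|/2)+g(x,z),$$

where $g(x,z)=P(|\theta|>|x|/2,\ |e|\ge|z|+|\theta-x|)$. By subadditivity of $\omega$,

$$\Delta_m\le I(2e,e)+\iint\omega(g)\le Cr_m(\beta)+\iint\omega(g).$$

If $q<4$, then $\beta<1/2$ and $\omega(g)\le m^{-\beta}g^{1-\beta}$. Independence and Chebyshev's inequality give $g\le C(1+x^2)^{-1}(1+z^2)^{-1}$, so $\iint g^{1-\beta}\le C$.

If $q\ge4$, note that the set $\{(x,z):|z|+|\theta-x|\le|e|\}$ has area $2e^2$. Therefore

$$\iint(1+x^2)(1+z^2)g\le E(1+4\theta^2)\,E\{2e^2(1+e^2)\}\le C .$$

The Cauchy–Schwarz inequality gives $\iint\sqrt g\le C$, so $\iint\omega(g)\le Cm^{-1/2}$. In both cases $\Delta_m\le Cr_m(\beta)$.

*Lower bound.* Replacing $p$ by $\max(p,q)$ shrinks the class and preserves $\beta$, so assume $p\ge q$. Take an integer $K\ge1$ and $s_1>0$ with $Ks_1\le1/2$, both to be chosen below. For $k\le K$ put

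$$s_k=2^{-p(k-1)}s_1,\qquad x_k=(Ks_k)^{-1/p},\qquad t_k=2(Ks_k)^{-1/q}.$$

Then $x_{k+1}=2x_k$, $t_{k+1}\ge2t_k$ and $t_k\ge2x_k$. Let $U$ take the values $0,x_1,\dots,x_K$, with $P(U\ge x_k)=s_k$.

Put $I_k=(x_k/2,x_k)$. The interval $(t_k/2,t_k)$ contains at most one $x_j$, so it has an open subinterval $I_k'$ of length $t_k/4$ that contains none. For $t\in I_k'$, the probability $v_k=P(x_k\le U\le t)$ does not depend on $t$ and lies in $[3s_k/4,s_k]$.

The $v_k$ decrease, so there is an independent $V$ with values $0,t_1,\dots,t_K$ and $P(V\ge t_k)=v_k$. By construction, $\|U\|_p\le1$ and $\|V\|_q\le2$.

Let $(x,t)\in I_k\times I_k'$. Outside the event $\{UV>0\}$, whose probability is at most $s_1^2$,

$$\{U\le x,\ U+V>t\}=\{V>t\},\qquad\{U>x,\ U+V\le t\}=\{x<U\le t\}.$$

Both events on the right have probability $v_k$. So for the pair $(U,U+V)$,

$$|a-v_k|\le s_1^2,\qquad|b-v_k|\le s_1^2,\qquad\text{and}\quad a=b=s_1(1-s_1)\ \text{ if }K=1. \tag{15}$$

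To match the prescribed moments, fix $c_1>0$ with $4c_1\le\{1\wedge(M-1)\}(\sigma_\theta\wedge\sigma)$, and set

$$\theta=c_1(U-EU)+\alpha\xi,\qquad e=c_1(V-EV)+\alpha'\xi'.$$

Here $\xi,\xi'$ are independent symmetric signs, and $\alpha\le\sigma_\theta$, $\alpha'\le\sigma$ are chosen to give the required variances. This model belongs to the class.

After translation and division by $c_1$, the pair $(\theta,y)$ differs from $(U,U+V)$ by at most $(\sigma_\theta+\sigma)/c_1$ in each coordinate. Suppose $Ks_1$ is so small that this is less than $x_1/8$. The interval $I_k$ contains no value of $U$. The interval $I_k'$ contains no value taken by $U+V$ outside $\{UV>0\}$, and no value of $U+V$ at all if $K=1$. Hence (15) remains true on the product $\mathcal B_k$ of the middle halves of $I_k$ and $I_k'$. These rectangles are disjoint, so by (9),

$$\Delta_m\ge\frac{c_1^2}{32}\sum_{k=1}^Kx_kt_k\inf_{\mathcal B_k}\delta_m .$$

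We apply Lemma 1(b) in three cases.

- If $\beta>1/2$, take $K=1$ and $s_1$ a small constant. Then $\Delta_m\ge cm^{-1/2}$.
- If $\beta<1/2$, take $K=1$ and $s_1=1/m$. Then $\Delta_m\ge cm^{1/p+1/q-1}=cm^{-\beta}$.
- If $\beta=1/2$, take $s_1=m^{-2/3}$ and let $K$ be the largest index with $s_K\ge1/m$. Then $K\asymp\log m$, $Ks_1\to0$ and $s_1^2=o(1/m)$. Hence $\delta_m\ge c\sqrt{s_k/m}$ on $\mathcal B_k$ for large $m$. Since $x_kt_k=2(Ks_k)^{-1/2}$, summation gives $\Delta_m\ge c\sqrt{K/m}$.

As $\sigma_y$ is fixed, the theorem follows. □

### Proof of Theorem 5

Let $(w,z)$ have the average of the distributions of the pairs $(w_i,z_i)$. Its marginals are $G^*$ and $\tilde F_m$, both with mean zero and variance one. Define $a,b$ from $(w,z)$, and $A_m,B_m$ from the pairs $(w_i,z_i)$. Then $EA_m=a$ and $EB_m=b$.

The derivation of (9) shows that the difference in the theorem equals

$$\sigma_\theta\iint\{a\wedge b-E(A_m\wedge B_m)\}\,dx\,dt.$$

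By Lemma 1(a), the integrand lies in $[0,\omega(a\wedge b)]$. Considering the signs of $x$ and $t$ gives $a\wedge b\le P(|w|\ge|x|)\wedge P(|z|\ge|t|)$. So the difference lies in $[0,\sigma_\theta I(w,z)]$.

The stated bound follows from (13), the Cauchy–Schwarz inequality and $\|z\|_2=1$. It tends to zero by dominated convergence. □
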